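# Exact Conservation Laws Cost Local Equivariant Force Models a Factor of Two in Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks with local frames predict forces by choosing three free coefficients on each edge. This allows every force direction, but it gives up Newton's third law and the conservation laws that depend on it. In this paper, we determine what it costs to keep these laws, for arbitrary many-body forces and uniformly in the number of particles.

Suppose that a force field conserves momentum and angular momentum, and can be predicted to accuracy $\varepsilon$ from neighborhoods of radius $R$. We prove that it lies within $C(\delta)\varepsilon$ of an exactly conserving model, in which each particle computes its messages from the neighbors within $(1+\delta)R$. The constant is independent of the density, the system size and the strength of the forces. If the field has a potential, the model can be taken to be a sum of site energies. Thus locality of the forces alone justifies the standard ansatz of machine-learned interatomic potentials.

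The forces of these models have range $2(1+\delta)R$, and the factor two is optimal. Below it, the loss in accuracy can be proportional to the number of neighbors. Finally, we show that radial directions and cross products express all the required messages. Radial directions alone suffice for approximation exactly when planar configurations receive in-plane forces.

## 1 Introduction

Equivariant graph neural networks are a standard tool for learning many-body dynamics, and much of their design concerns how scalars are turned into vectors. EGNN (Satorras et al., 2021) multiplies a learned scalar by the radial direction of an edge. Du et al. (2022) argued that this leads to *direction degeneration*, with torsion forces as an example. Their ClofNet attaches a complete frame, built from cross products, to each edge and learns one coefficient per axis.

This freedom has a side effect. When the coefficients are unconstrained, an isolated molecule can accelerate or start to spin. One can prevent this by exchanging equal and opposite messages with no net torque, or by differentiating a sum of site energies (Behler & Parrinello, 2007). Both remedies restrict the model, which leads to the following question.

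> If the true forces obey a conservation law, and an unconstrained local model predicts them well, is there an equally good local model that obeys the law exactly?

Universality theorems for a fixed number of particles do not answer this question, because they control neither the receptive field nor the dependence on system size. The question also underlies the usual way of choosing a cutoff. One measures how much a force changes when distant atoms are perturbed (Deringer & Csányi, 2017), and then fits site energies. This test gives a lower bound on the error of the fit. To our knowledge, it was not known to give a general upper bound.

In this paper, we answer the question with three results.

1. Once the range exceeds twice the original range, exact conservation costs only a constant factor in accuracy. This holds for momentum and angular momentum, and also for energy (Theorem 5.1).
2. At any range below twice the original one, no such constant exists, even if only linear momentum is imposed (Theorem 5.2).
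3. Radial directions and cross products are complete for conserving models, with smooth coefficients even at planar and collinear configurations. We also characterize the fields for which direction degeneration occurs (Theorem 5.3).

## 2 Preliminaries

A *configuration* is a finite set $X=\{x_1,\dots,x_N\}\subset\mathbb R^3$, where $N$ is arbitrary. Since configurations are sets, permutation symmetry is built in. Let $\mathcal X_r$ be the class of configurations whose pairwise distances all exceed $r$. We write $B(x,R)$ for a closed ball, and $X+y$, $X-x$ for adding and deleting a particle. A function of configurations is *smooth* if it is smooth in $(x_1,\dots,x_N)$ for each $N$.

**Force fields.** A *force field* on $\mathcal X_r$ assigns a vector $F_i(X)$ to each $x_i\in X$. It is required to be smooth and SE(3)-equivariant: $F_i(QX+v)=QF_i(X)$ for $Q\in SO(3)$ and $v\in\mathbb R^3$. For $Y\subset X$ we put $F_i(Y)=0$ when $x_i\notin Y$.

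A system of forces is *balanced* if
$$\sum_iF_i=0,\qquad \sum_i x_i\times F_i=0 .$$
A field is *conservative* if $F=-\nabla E$ for a smooth SE(3)-invariant energy $E$. Conservative fields are balanced. Errors are measured over systems of all sizes:
$$\|F-G\|_r=\sup_{X\in\mathcal X_r}\max_i|F_i(X)-G_i(X)| .$$

**Locality.** The next definition is the worst-case form of the test described above.

**Definition 2.1.** The *locality defect* $\varepsilon_r(F,R)$ is the supremum of $|F_i(X)-F_i(X')|$ over all $X,X'\in\mathcal X_r$ that contain $x_i$ and agree on $B(x_i,R)$. The field has *range* $R$ if this defect is zero.

Every rule of range $R$ has error at least $\varepsilon_r(F,R)/2$, while the rule $F_i(X\cap B(x_i,R))$ has error at most $\varepsilon_r(F,R)$. Up to a factor of two, the defect is therefore the best error of an unconstrained model with receptive field $R$.

**Conserving models.**

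**Definition 2.2.** A *site model with cutoff $\rho$* is a field $G=\sum_iG^{(i)}$, where each $G^{(i)}=(G^{(i)}_j)_j$ is a smooth, equivariant, balanced system of forces. It acts only on $X\cap B(x_i,\rho)$, and it depends only on that set and on $x_i$. A *site-energy model* is a site model with $G^{(i)}=-\nabla E_i$, where $E_i$ is a smooth invariant function of the same data.

A site model is balanced and has range $2\rho$. It satisfies the law of action and reaction on the cutoff graph:
$$G_i=\sum_{j\ne i}f_{ij},\qquad f_{ij}=G^{(j)}_i-G^{(i)}_j=-f_{ji}.$$

A system of forces is in *tension–pressure form* if
$$
G_j=\sum_k\varphi_{jk}\,(x_k-x_j)+\sum_{k,l,m}\psi_{jklm}\,(x_l-x_k)\times(x_m-x_k), \tag{1}
$$
with $\varphi$ symmetric and $\psi$ alternating in its four indices. Equivalently, it is a linear combination of the gradients of
$$d_{jk}=|x_j-x_k|^2,\qquad V_{jklm}=\det(x_k-x_j,\;x_l-x_j,\;x_m-x_j).$$
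These functions are SE(3)-invariant, so (1) is balanced for every choice of coefficients.

A site model is in tension–pressure form if each $G^{(i)}$ is. Its coefficients must be smooth invariant functions of the site's data, and must vanish unless all their indices lie in the site's ball. The model is *radial* if $\psi=0$.

## 3 Motivation from many-body interactions

**Why the range should double.** Place a particle $x_0$ between two clusters $A$ and $B$ of $k$ particles each. The clusters lie on opposite sides, at distance slightly less than $R$. Suppose that a force of order one acts on $x_0$ only when both clusters are present, and that its reaction is spread over $A$. An unconstrained model of range $R$ can predict the force on $x_0$ and ignore the reaction. Its error is $O(1/k)$.

Now let $G$ have zero net force and a range smaller than the distance between the clusters. Take the alternating sum of the net forces of the four systems $A\cup B+x_0$, $A+x_0$, $B+x_0$ and $\{x_0\}$. The forces on $A$ do not depend on the presence of $B$, and conversely, so they cancel. What remains is
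$$
G_0(A\cup B+x_0)-G_0(A+x_0)-G_0(B+x_0)+G_0(\{x_0\})=0. \tag{2}
$$
Thus $G$ cannot represent the joint effect on $x_0$ at all.

**Why the usual expansion is not enough.** If $F$ has range exactly $R$, its many-body expansion splits it into balanced local terms. If $F$ is only approximately local, each $m$-body term is an alternating sum of $2^m$ approximate values. The resulting error bound is exponential in the number of neighbors, which is of order $(R/r)^3$. This overwhelms even an exponentially decaying defect. We need a decomposition in which each particle takes part in a bounded number of terms, at any density.

## 4 Methodology

The construction evaluates the target field on a few large fragments and adds the results with signs. It has five parts: labelling, fragmentation, site assignment, a reservoir for energies, and vectorization.

Fix $0<r\le R$ and $0<\delta\le1$, and put
$$a=\frac{\delta R}{20},\qquad R_1=\Big(1+\frac\delta2\Big)R,\qquad L=R_1+4a,\qquad \Lambda=a\mathbb Z^3 .$$
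Then $L+2a<2R$ and $L+4a<(1+\delta)R$. Let $M=|\Lambda\cap B(0,L)|=O(\delta^{-3})$.

**Labelling block.** Choose a smooth nonnegative partition of unity $w_\xi(x)=w(x-\xi)$, $\xi\in\Lambda$, such that $w$ is supported in $B(0,2a)$ and $\sum_\xi|\nabla w_\xi|=O(1/a)$. A product of one-dimensional partitions of unity has these properties. Each particle independently receives a random label $\xi_i$, equal to $\xi$ with probability $w_\xi(x_i)$. We write $\mathbb E$ for expectation over the labels.

**Fragmentation block.** Call a set $S\subset\Lambda$ *centered* if $S\subset B(c,L)$ for some $c\in S$.

**Definition 4.1.** A *scheme of overlap $D$* is a family of triples $(s_\alpha,U_\alpha,c_\alpha)$, invariant under translations by $\Lambda$. Each triple consists of a sign $s_\alpha=\pm1$, an anchor $c_\alpha\in\Lambda$ and a window $U_\alpha\subset\Lambda\cap B(c_\alpha,L)$. We require that each lattice point lie in $U_\alpha$ for at most $D$ indices $\alpha$, and that
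$$
\sum_\alpha s_\alpha\,\mathbf 1[S\subset U_\alpha]=1\qquad\text{for every centered }S. \tag{3}
$$

We use two schemes, which are verified in Lemma A.1.

- **Scheme I.** The indices are the pairs $U\subset T\subset\Lambda$ with $T$ centered. The window is $U$ and the sign is $(-1)^{|T\setminus U|}$. The anchor is the lexicographically first $c\in T$ with $T\subset B(c,L)$. The overlap is at most $M3^M$.
- **Scheme II.** Call a finite nonempty set $I\subset\Lambda$ *free* if every lattice point of $\operatorname{conv}I$ is a vertex of $\operatorname{conv}I$. The indices are the free sets. The window is $\Lambda\cap\bigcap_{v\in I}B(v,L)$, the sign is $(-1)^{|I|-1}$, and the anchor is the lexicographically first point of $I$. The overlap is at most $M^8$.

The *fragment* $X_\alpha$ consists of the particles whose labels lie in $U_\alpha$. It is contained in $B(c_\alpha,L+2a)$.

**Site block.** Let $\Phi_c(Y)$ be a smooth energy or system of forces, defined for $Y\in\mathcal X_r$ inside $B(c,2R)$. Assume that $\Phi_c(\varnothing)=0$, and that $\Phi_c(Y)$ is unchanged when $c$ and $Y$ are translated together by a lattice vector. Define
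$$
\mathcal P\Phi(X)=\mathbb E\sum_\alpha s_\alpha\,\Phi_{c_\alpha}(X_\alpha). \tag{4}
$$
Let $\nu_i$ be the number of particles with label $\xi_i$. The share of particle $i$, in Schemes I and II respectively, is
$$
\mathcal P_i\Phi=\mathbb E\sum_{\alpha:\,c_\alpha=\xi_i}\frac{s_\alpha\Phi_{c_\alpha}(X_\alpha)}{\nu_i},
\qquad
\mathcal P_i\Phi=\mathbb E\sum_{\alpha:\,\xi_i\in U_\alpha}\frac{s_\alpha\Phi_{c_\alpha}(X_\alpha)}{|X_\alpha|}. \tag{5}
$$

To restore equivariance, we average over placements of the lattice. That is, we apply (4) and (5) to $Q^{-1}X-u$, rotate any resulting forces by $Q$, and average over Haar-distributed $Q\in SO(3)$ and uniform $u\in[0,a)^3$.

For a balanced field we simply take $\Phi_c=F$.

**Reservoir block.** For energies, the choice $\Phi_c=E$ is not adequate. A change of label changes the number of particles in a fragment, and forces say nothing about energy differences between systems of different sizes. We therefore keep the size fixed by parking the missing particles nearby.

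Let $K$ be the largest size of a configuration of $\mathcal X_r$ inside a ball of radius $2R$. Fix a unit vector $e$, and choose such a configuration $z_1,\dots,z_K$ in $B(c+12Re,2R)$. Use translates of the same choice for all anchors $c$. Put $Z_m=\{z_{m+1},\dots,z_K\}$ and $p=c+6Re$. For $|Y|=m$, define
$$
\widetilde E_c(Y)=E(Y\cup Z_m)-E(Z_0)-\sum_{l=1}^m b_l,
\qquad b_l=E(Z_l+p)-E(Z_l+z_l). \tag{6}
$$
For a conservative field we take $\Phi_c=\widetilde E_c$.

**Vectorization block.** For $\Phi_c=F$, collecting equal fragments gives the averaged shares the form
$$
G^{(i)}(X)=\sum_{Y\subset X}\lambda_{i,Y}(X)\,F(Y). \tag{7}
$$
The weights $\lambda_{i,Y}$ are smooth invariant scalars that do not depend on $F$. They depend only on the site's neighborhood, and they vanish unless $Y$ lies in it. We expand each $F(Y)$ in the directions (1), using Proposition A.6.

## 5 Theoretical properties

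**Accuracy guarantee.** Our main result shows that the locality defect also controls the error of exactly conserving models.

**Theorem 5.1.** Let $0<r\le R$ and $0<\delta\le1$. Let $F$ be a balanced force field on $\mathcal X_{r/3}$ with $\varepsilon=\varepsilon_{r/3}(F,R)<\infty$.

(a) There is a site model $G$ on $\mathcal X_r$ with cutoff $(1+\delta)R$, and hence range $2(1+\delta)R$, such that
$$\|F-G\|_r\le C(\delta)\,\varepsilon .$$

(b) If $F$ is conservative, $G$ can be chosen to be a site-energy model.

Here $C(\delta)=\exp(O(\delta^{-3}))$. If the cutoff may be $2(1+\delta)R$, with the range still $2(1+\delta)R$, then one can take $C(\delta)=O(\delta^{-26})$. All implied constants are absolute.

The theorem assumes no bound on $F$ or its derivatives, and no bound on the body order. Part (b) does not assume that $E$ is additive over distant subsystems.

**Optimality of the range.**

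**Theorem 5.2.** For every $0<\kappa<2$ there is a constant $C_\kappa$ with the following property. For all $0<r\le R$, there is a conservative, reflection-equivariant field $F$ with
$$\varepsilon_{r/3}(F,R)\le C_\kappa\,(r/R)^3,$$
such that $\|F-G\|_r\ge1/4$ for every rule $G$ of range $\kappa R$ with zero net force. The rule $G$ need not be continuous or equivariant.

So the cost of conservation is bounded independently of the density above range $2R$. Below $2R$, it can grow at least in proportion to the number of neighbors.

**Completeness of the directions.** Call $F$ *plane-preserving* if, whenever a configuration lies in a plane, all its forces are parallel to that plane. Every reflection-equivariant field is plane-preserving.

**Theorem 5.3.** Assume the hypotheses of Theorem 5.1.

(a) The model in Theorem 5.1(a) can be written exactly in tension–pressure form.

(b) If $F$ is plane-preserving, then for every $\eta>0$ there is a radial site model with the same cutoff and error at most $C(\delta)\varepsilon+\eta$.

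(c) Suppose that $F$ has a normal component of size $b$ at some planar configuration. Then every model whose outputs lie in the span of the vectors $x_j-x_k$ has error at least $b$ there.

Together, these results identify the fields that conserving models can learn uniformly in the system size.

**Corollary 5.4.** For a force field $F$ defined on all configurations, the following are equivalent.

(i) $F$ is balanced, and $\varepsilon_r(F,R)\to0$ as $R\to\infty$ for every $r>0$.

(ii) For every $r>0$, $F$ is a $\|\cdot\|_r$-limit of site models in tension–pressure form.

Under these conditions, radial site models suffice if and only if $F$ is plane-preserving, and site-energy models suffice if $F$ is conservative. A defect $\varepsilon_{r/3}(F,R)=O(R^{-s})$ gives error $O(\rho^{-s})$ at cutoff $\rho$. A defect $O(e^{-\gamma R})$ gives error $O(e^{-\gamma'\rho})$ for every $\gamma'<\gamma$.

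All proofs are in the Appendix.

**Remark.** (1) The torsion energy $\sum_nV_n\cos n\theta$ considered by Du et al. (2022) is reflection invariant, so its forces are plane-preserving wherever they are defined. For such forces, degeneration comes from using too few pairs or too few scalar inputs. A chiral term such as $\sin\theta$ pushes a planar configuration out of its plane, and does require cross products.

(2) Since (1) is balanced for all coefficients, replacing the coefficients by learned approximations keeps conservation exact. Each particle occurs in a number of terms bounded in terms of $\rho/r$, so the additional error is independent of $N$.

## 6 Related Work

**Equivariant networks.** Local frames were developed by Du et al. (2022; 2023). Completeness and universality for a fixed number of points are studied by Dym & Maron (2021), Hordan et al. (2024) and Dym et al. (2026). Villar et al. (2021) express equivariant vector functions through the input vectors and their cross products, without a balance constraint.

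Conservation of momentum is built into the architectures of Prantl et al. (2022) and Sharma & Fink (2026). Wang et al. (2026) use gradients of edge lengths and dihedral angles on meshes. They observe that lengths alone give no out-of-plane motion, which is the obstruction in Theorem 5.3(c). Bigi et al. (2025) document the practical effects of non-conservative forces. Central decompositions of potentials that are functions of the distances are classical; see Admal & Tadmor (2010).

**Locality of energies.** Local site energies have been derived for particular electronic structure models, including tight binding (Chen & Ortner, 2016) and the Thomas–Fermi–von Weizsäcker model (Nazar & Ortner, 2017). Those proofs use the equations of the model, whereas Theorem 5.1 uses only a bound on the forces.

For interactions of exactly finite range, the decomposition into local terms is the Möbius inversion argument of the Hammersley–Clifford theorem (Ripley & Kelly, 1977). The closest results under approximate locality concern lattice systems. Sullivan (1973) and Kozlov (1974) recover interactions from single-site energy differences; see also Barbieri et al. (2021). Kapustin & Sopenko (2022) construct local currents for quantum lattice systems. Our contribution is a bound for moving particles whose constant is independent of the number of neighbors, together with the range threshold at which such a bound becomes possible.

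**Tools.** Signed sums over overlapping fragments go back to Kikuchi (1951) and are common in quantum chemistry (Richard & Herbert, 2012). Scheme II combines the alternating identity for free sets (Edelman & Jamison, 1985) with the parity bound for empty lattice polytopes (Doignon, 1973). The use of a bounded reproducing operator with some slack follows the example of de la Vallée Poussin means.

## 7 Conclusion and Future Work

We have shown that a local equivariant model can keep the conservation laws of its target at a bounded cost in accuracy, provided that its range is slightly more than doubled. No factor below two suffices. Bond tensions and tetrahedral pressures supply all the necessary directions.

These are approximation results. The constants are far too large to guide an implementation, and we make no claim about training. The hypothesis is a worst-case one and includes fragments with free surfaces, so unscreened electrostatics must be treated separately. It remains open whether the cost is bounded at range exactly $2R$, and whether the cutoff $(1+\delta)R$ admits a constant polynomial in $1/\delta$.

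## A Appendix

### A.1 Properties of the fragments

**Lemma A.1.** Schemes I and II satisfy Definition 4.1, with $D\le M3^M$ and $D\le M^8$ respectively.

*Proof.* Translation invariance and the inclusion $U_\alpha\subset B(c_\alpha,L)$ are immediate.

In Scheme I, the sum $\sum_{U:\,S\subset U\subset T}(-1)^{|T\setminus U|}$ equals one if $T=S$ and zero otherwise. This gives (3). If $\xi\in U$, the anchor $c$ is one of the $M$ lattice points of $B(\xi,L)$. Each lattice point of $B(c,L)$ lies in $U$, in $T\setminus U$, or in neither. Hence $D\le M3^M$.

In Scheme II, put $A=\Lambda\cap\bigcap_{\xi\in S}B(\xi,L)$. This set is finite, and it is nonempty when $S$ is centered. The window of $I$ contains $S$ exactly when $I\subset A$. Start from
$$\sum_{\varnothing\ne J\subset A}(-1)^{|J|-1}=1,$$
and group the sets $J$ by the vertex set $I$ of their convex hull. Since an intersection of balls is convex, the group of $I$ consists of all $J$ with $I\subset J\subset\Lambda\cap\operatorname{conv}I$. Its contribution is $(-1)^{|I|-1}$ if $I$ is free, and zero otherwise. This gives (3).

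Among any nine lattice points, two are congruent modulo $2\Lambda$. Their midpoint is a lattice point of the hull and is not a vertex. So free sets have at most eight points. A window contains $\xi$ only if $I\subset B(\xi,L)$, and hence $D\le M^8$. ∎

**Lemma A.2.** Fix $x_i\in X$, and fix any labels with $|\xi_j-x_j|\le2a$ for all $j$. Let $h$ be a scalar- or vector-valued function on subsets $Y\subset X$. Suppose that $h(Y)=0$ when $x_i\notin Y$, and that $h(Y)$ depends only on $Y\cap B(x_i,R_1)$. Then
$$\sum_\alpha s_\alpha h(X_\alpha)=h(X).$$

*Proof.* By Möbius inversion, $h(Y)=\sum_{W\subset Y}\hat h(W)$, where $\hat h(W)=\sum_{Y\subset W}(-1)^{|W\setminus Y|}h(Y)$. The hypotheses give $\hat h(W)=0$ unless $x_i\in W\subset B(x_i,R_1)$.

For such a set $W$, the label set $\xi(W)$ contains $\xi_i$ and lies in $B(\xi_i,R_1+4a)$. It is therefore centered. By (3),
$$\sum_\alpha s_\alpha h(X_\alpha)=\sum_W\hat h(W)\sum_\alpha s_\alpha\mathbf 1[\xi(W)\subset U_\alpha]=\sum_W\hat h(W)=h(X).\qquad∎$$

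**Lemma A.3.** The shares (5) are smooth and sum to $\mathcal P\Phi$. The share of $i$ involves only particles within $L+4a$ of $x_i$ in Scheme I, and within $2L+4a$ in Scheme II. After averaging over placements, the shares are SE(3)-equivariant for forces and invariant for energies.

*Proof.* Locally, each share is a finite sum of terms, each equal to $\prod_jw_{\xi_j}(x_j)$ times a function that is smooth near the support of this product. So the shares are smooth.

In Scheme II, the term of each nonempty fragment is divided equally among its particles. In Scheme I, the terms with a given occupied anchor are divided equally among the particles carrying that label. If the anchor $c$ of $T$ is unoccupied, then for $U\subset T\setminus\{c\}$ the windows $U$ and $U\cup\{c\}$ give the same fragment with opposite signs. These terms cancel. In both cases the shares sum to $\mathcal P\Phi$.

In Scheme I, a particle affects the share of $i$ only if its label lies in $B(\xi_i,L)$. It is then within $L+4a$ of $x_i$. In Scheme II, it must lie in a fragment containing $x_i$, and every fragment has diameter at most $2L+4a$. The labels of all other particles integrate out.

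Finally, the construction commutes with translations by $\Lambda$. Replacing $X$ by $Q'X+v$ replaces the placement $(Q,u)$ by $(Q'^{-1}Q,\;u-Q^{-1}v \bmod\Lambda)$, which has the same distribution. ∎

### A.2 Proof of Theorem 5.1(a)

Take $\Phi_c=F$. Each share is a scalar combination of the balanced systems $F(X_\alpha)$, so it is balanced. By Lemma A.3, averaging over placements gives a site model with the stated cutoff. In both schemes, the force on $x_i$ involves only fragments containing $x_i$. The range is therefore at most $2L+4a<2(1+\delta)R$.

Fix $X$, $i$ and the labels, and let $h(Y)=F_i(Y\cap B(x_i,R))$. At most $D$ fragments contain $x_i$, and each of them satisfies $|F_i(X_\alpha)-h(X_\alpha)|\le\varepsilon$. For the other fragments both terms vanish. Also $|h(X)-F_i(X)|\le\varepsilon$. Lemma A.2 now gives
$$
\Big|\sum_\alpha s_\alpha F_i(X_\alpha)-F_i(X)\Big|\le(D+1)\varepsilon. \tag{8}
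$$
Take the expectation over labels. Since $F$ is equivariant, the same bound holds for every placement, and hence for the average. Lemma A.1 gives the constants. ∎

### A.3 Proof of Theorem 5.1(b)

Differentiating (4) also differentiates the label probabilities. To control those terms, we first show that the energy needed to insert a particle is nearly local. We do so by moving a probe particle.

**Lemma A.4.** Let $W'\subset W\in\mathcal X_r$. Suppose that a piecewise smooth path of length $\ell$ from $u$ to $v$ stays at distance at least $r/2$ from $W$, and at distance more than $R$ from $W\setminus W'$. Then
$$\big|[E(W+v)-E(W+u)]-[E(W'+v)-E(W'+u)]\big|\le\varepsilon\ell .$$

*Proof.* Along the path both configurations lie in $\mathcal X_{r/3}$, and they agree within distance $R$ of the probe. The two forces on the probe therefore differ by at most $\varepsilon$. Integrate along the path. ∎

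The balls of radius $r/2$ around the points of $W$ are disjoint. Given a segment with endpoints outside these balls, replace each chord through a ball by a shortest arc on its boundary. We call the result the *detoured segment*. It is at most twice as long as the segment and stays at distance at least $r/2$ from $W$. Each arc lies within $r/2$ of its chord.

Choose unit vectors $\theta_1,\dots,\theta_J$ such that every unit vector has inner product at least $(1+\delta/2)^{-1}$ with one of them. A net of the sphere with mesh of order $\sqrt\delta$ gives $J=O(1/\delta)$. Then
$$P=\{x:\langle x,\theta_j\rangle\le R\text{ for all }j\}\subset B(0,R_1).$$
For $y\notin Y$ with $Y+y\in\mathcal X_r$, put $Y^*=Y\cap(y+P)$ and $p_y=y+6Re$, and define
$$\mu(y;Y)=E(Y^*+y)-E(Y^*+p_y).$$
This quantity depends only on $y$ and $Y\cap B(y,R_1)$. In particular, it involves no anchor.

**Lemma A.5.** If $y\notin Y$ and $Y+y\in\mathcal X_r$ lies in $B(c,2R)$, then
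$$\big|\widetilde E_c(Y+y)-\widetilde E_c(Y)-\mu(y;Y)\big|\le(34+35J)\,\varepsilon R .$$

*Proof. Step 1: removing the reservoir.* Let $m=|Y|+1$ and $W=Y\cup Z_m$. By (6),
$$\widetilde E_c(Y+y)-\widetilde E_c(Y)=\big[E(W+y)-E(W+p)\big]+\big[E(W+p)-E(W+z_m)-b_m\big].$$

The detoured segment from $z_m$ to $p$ has length at most $16R$ and stays more than $R$ away from $Y$. By Lemma A.4 with $W'=Z_m$, the second bracket has absolute value at most $16\varepsilon R$.

The detoured segment from $p$ to $y$ has length at most $16R$ and stays more than $R$ away from $Z_m$. By Lemma A.4 with $W'=Y$, the first bracket is within $16\varepsilon R$ of $E(Y+y)-E(Y+p)$.

*Step 2: removing distant particles.* Let $Y_0=Y$ and $Y_j=\{x\in Y_{j-1}:\langle x-y,\theta_j\rangle\le R\}$, so that $Y_J=Y^*$. To compare $Y_{j-1}$ with $Y_j$, move the probe from $y$ in direction $-\theta_j$, with detours around $Y_{j-1}$, until it reaches the sphere of radius $6R$ about $c$. Then move it along that sphere to $p$. The total length is at most $16R+6\pi R<35R$.

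The point $y$ is more than $r$ away from $Y$, so every replaced chord is more than $r/2$ away from $y$. Hence the first part of the path stays in the half-space $\langle x-y,\theta_j\rangle\le0$, which is more than $R$ away from $Y_{j-1}\setminus Y_j$. The second part is at least $4R$ away from $Y$. By Lemma A.4, the quantity $E(Y_j+y)-E(Y_j+p)$ changes by at most $35\varepsilon R$ in each of the $J$ steps.

*Step 3: removing the anchor.* The segment from $p$ to $p_y$ has length at most $2R$ and stays at least $4R$ away from $y$. It is therefore more than $R$ away from $Y^*$. The energy of a single particle is constant, by translation invariance. Lemma A.4 with $W'=\varnothing$ gives $|E(Y^*+p)-E(Y^*+p_y)|\le2\varepsilon R$.

Adding the errors of the three steps proves the lemma. ∎

Now let $H=\mathcal P\widetilde E$. By Lemma A.3, its average over placements is a sum of smooth invariant site energies with the stated cutoff. The difference $H(X)-H(X-x_i)$ involves only fragments containing $x_i$. Hence $\nabla H$ has range $2(1+\delta)R$ in both schemes. It remains to bound the error for one placement.

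For $x_i$ near the support of $w_\xi$, let $H_\xi(X)$ be the expression (4) with $\xi_i$ fixed to $\xi$ and the other labels random. Then $H=\sum_\xi w_\xi(x_i)H_\xi$, so
$$
\nabla_iH=\sum_\xi w_\xi(x_i)\,\nabla_iH_\xi+\sum_\xi H_\xi\,\nabla w_\xi(x_i). \tag{9}
$$

Consider the first sum. If $x_i\in X_\alpha$, then
$$-\nabla_i\widetilde E_{c_\alpha}(X_\alpha)=F_i(X_\alpha\cup Z_{|X_\alpha|}).$$
The reservoir is more than $R$ away from $x_i$, so this vector is within $\varepsilon$ of $F_i(X_\alpha\cap B(x_i,R))$. The proof of (8) shows that the first sum is within $(D+1)\varepsilon$ of $-F_i(X)$.

For the second sum, write
$$H_\xi(X)-H(X-x_i)=\mathbb E\sum_{\alpha:\,\xi\in U_\alpha}s_\alpha\big[\widetilde E_{c_\alpha}(X_\alpha)-\widetilde E_{c_\alpha}(X_\alpha-x_i)\big],$$
where the expectation is over the other labels. Apply Lemma A.5 to each of these at most $D$ terms. Then apply Lemma A.2 to the function $h(Y)=\mu(x_i;Y-x_i)$ for $x_i\in Y$, extended by zero. This yields
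$$\big|H_\xi(X)-H(X-x_i)-\mu(x_i;X-x_i)\big|\le D(34+35J)\,\varepsilon R .$$
The two subtracted terms do not depend on $\xi$, and $\sum_\xi\nabla w_\xi=0$. The second sum in (9) is therefore at most
$$D(34+35J)\,\varepsilon R\sum_\xi|\nabla w_\xi(x_i)|=O(D\delta^{-2})\,\varepsilon .$$
Thus $|F_i+\nabla_iH|=O(D\delta^{-2})\varepsilon$. Averaging over placements and applying Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 5.2

By rescaling lengths and energies, assume $R=1$. Let $\eta=\min\{1/20,(2-\kappa)/9\}$. In this proof, constants depend only on $\eta$.

Let $k$ be the largest size of a configuration of $\mathcal X_r$ inside an open ball of radius $\eta/2$. Volume comparison gives $k\asymp r^{-3}$. It also shows that a configuration of $\mathcal X_{r/3}$ has $O(k)$ particles in any unit ball.

Choose smooth functions $\chi,\beta:[0,\infty)\to[0,1]$ as follows.

- The function $\chi$ equals $1$ on $[0,\eta/2]$ and vanishes on $[\eta,\infty)$.
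- The function $\beta$ is supported in $[1/2,1-\eta]$. It equals $1$ on $[1-5\eta,1-4\eta]$, and $\beta(s)=s$ on $[1-3\eta,1-2\eta]$.

Define
$$n_i=\sum_j\chi(|x_i-x_j|),\qquad q_i=\frac1k\sum_j\beta(|x_i-x_j|),\qquad E=\sum_i\frac{q_i^2}{n_i},\qquad F=-\nabla E .$$
The sums include $j=i$, so $n_i\ge1$. The energy is smooth and invariant under all isometries.

*The defect is small.* We have
$$\nabla_jE=\nabla_j\frac{q_j^2}{n_j}-\sum_{i\ne j}\frac{q_i^2}{n_i^2}\nabla_jn_i+\sum_{i\ne j}\frac{2q_i}{n_i}\nabla_jq_i .$$
The first term depends only on $X\cap B(x_j,1)$. So does the second, because it involves only sites within $\eta$ of $x_j$, and each site sees only particles within $1-\eta$.

In the third term, $q_i=O(1)$ and $|\nabla_jq_i|=O(1/k)$. Partition $B(x_j,1)$ into $O(1)$ cells of diameter at most $\eta/2$. Within each cell, $\sum_i1/n_i\le1$. The third term is therefore $O(1/k)$, and so $\varepsilon_{r/3}(F,1)=O(r^3)$.

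*Every conserving rule fails.* Put $x_0=0$. Let $A,B\in\mathcal X_r$ have $k$ particles each, in the open balls of radius $\eta/2$ about $(1-\frac52\eta)e$ and $-(1-\frac92\eta)e$ respectively. Their distance exceeds $2-8\eta>\max\{\kappa,1\}$.

Let $q_A$ and $q_B$ be the contributions of the two clusters to $q_0$. No site of either cluster sees the other cluster, and $n_0=1$. Hence, for $x_0$ near the origin,
$$E(A\cup B+x_0)-E(A+x_0)-E(B+x_0)+E(\{x_0\})=2q_Aq_B=\frac2k\sum_{x\in A}|x-x_0| .$$
The corresponding alternating sum of $F_0$ is $\frac2k\sum_{x\in A}x/|x|$, whose component along $e$ is at least $1$. By (2), the alternating sum of $G_0$ is zero. So $|F_0-G_0|\ge1/4$ on one of the four configurations. ∎

### A.5 Proof of Theorem 5.3

We use two published results about a compact Lie group acting linearly on finite-dimensional real vector spaces.

- (Schwarz, 1975) Every smooth invariant function is a smooth function of a finite set of generators of the invariant polynomials.
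- (Poénaru, 1976) Every smooth equivariant map is a finite sum of polynomial equivariant maps multiplied by smooth invariant functions.

**Proposition A.6.** Every balanced force field has the form (1), with smooth SE(3)-invariant coefficients that are compatible with relabelling the particles.

*Proof.* Fix $N\ge2$; for $N=1$ the force is zero. The one-form $\sum_jF_j\cdot dx_j$ is invariant, and balance means that it vanishes on tangent vectors to SE(3)-orbits.

*Reduction to a slice.* A rigid motion, which can be chosen smoothly near any configuration, brings the configuration to the slice
$$x_1=0,\qquad x_2=(0,t_2)\text{ with }t_2>0,\qquad x_j=(\zeta_j,t_j)\in\mathbb C\times\mathbb R\quad(j\ge3).$$
The remaining symmetry is the circle action $\zeta\mapsto e^{\mathrm i\vartheta}\zeta$. Smooth circle-invariant functions on the slice extend to smooth SE(3)-invariant functions. The slice and the orbit span the tangent space, so an invariant form that vanishes along orbits is determined by its restriction to the slice.

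We have
$$t_j=\frac{\langle x_j-x_1,x_2-x_1\rangle}{\sqrt{d_{12}}},\qquad
\bar\zeta_j\zeta_k=\langle x_j-x_1,x_k-x_1\rangle-t_jt_k+\mathrm i\,\frac{V_{12jk}}{\sqrt{d_{12}}}.$$
Since $d_{12}>0$, these are smooth functions of the squared distances and signed volumes. It is therefore enough to write the restricted form as a smooth combination of the forms $dt_j$ and $d(\bar\zeta_j\zeta_k)$. Taking real parts and averaging over the circle then makes the coefficients real and invariant.

The $dt_j$ terms already have this shape. Let $\beta$ be the remaining part, which involves only $d\zeta$ and $d\bar\zeta$. It is circle-invariant and vanishes on the generator $\Theta$ of the circle action. By an invariant partition of unity, we may assume that $\beta$ has compact support and extend it by zero to all $(\zeta,t)$. The coefficients found for the pieces can be multiplied by cutoffs, so that their sum is locally finite.

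From now on, $t$ is a parameter and $d$ acts only on $\zeta$. Let $\mathcal M$ be the set of smooth complex combinations of the forms $d(\bar\zeta_j\zeta_k)$. It is closed under conjugation. We must show that $\beta\in\mathcal M$.

*The circle action.* Put $Z=\sum_j\zeta_j\,\partial/\partial\zeta_j$. Then $\Theta=\mathrm i(Z-\bar Z)$, and $Z+\bar Z$ generates the dilations $m_s(\zeta)=s\zeta$. The homotopy formula from the Poincaré lemma gives
$$\beta=df+\iota_{Z+\bar Z}\,\omega,\qquad f=\int_0^1m_s^*(\iota_{Z+\bar Z}\beta)\,\frac{ds}s,\qquad \omega=\int_0^1m_s^*(d\beta)\,\frac{ds}s .$$
Both $f$ and $\omega$ are smooth, real and invariant. The invariant polynomials are generated by the $t_j$ and the real and imaginary parts of the $\bar\zeta_j\zeta_k$. Schwarz's theorem therefore gives $df\in\mathcal M$.

Cartan's formula gives $\iota_\Theta d\beta=0$. Dilations commute with the circle action, so $\iota_\Theta\omega=0$, that is, $\iota_Z\omega=\iota_{\bar Z}\omega$. Thus $\iota_{Z+\bar Z}\omega=2\iota_Z\omega$. The $(1,0)$-part of this real form is $2\iota_Z\omega^{2,0}$. Writing $\omega^{2,0}=\sum_{j<k}b_{jk}\,d\zeta_j\wedge d\zeta_k$, we obtain
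$$\iota_{Z+\bar Z}\,\omega=4\operatorname{Re}\sum_{j<k}b_{jk}\,(\zeta_j\,d\zeta_k-\zeta_k\,d\zeta_j).$$

Invariance gives $b_{jk}(e^{\mathrm i\vartheta}\zeta)=e^{-2\mathrm i\vartheta}b_{jk}(\zeta)$. Every monomial with this transformation law is divisible by some $\bar\zeta_l$. By Poénaru's theorem, $b_{jk}=\sum_lb_{jkl}\,\bar\zeta_l$ with smooth $b_{jkl}$. Finally,
$$\bar\zeta_l(\zeta_j\,d\zeta_k-\zeta_k\,d\zeta_j)=\zeta_j\,d(\bar\zeta_l\zeta_k)-\zeta_k\,d(\bar\zeta_l\zeta_j)\in\mathcal M .$$
Hence $\beta\in\mathcal M$. Averaging the resulting expansion of $F$ over all orderings of the particles makes it compatible with relabelling. ∎

**Part (a).** Apply Proposition A.6 to each $F(Y)$ in (7). Multiplying its coefficients by $\lambda_{i,Y}$ and summing over $Y$ gives smooth invariant coefficients with the required cutoff.

**Part (b).** Fix a configuration $Y_0$, and let $W$ be the direction space of its affine hull. Since $F$ is plane-preserving, every $F_j(Y_0)$ lies in $W$. We claim that $F(Y_0)$ is a linear combination of the gradients $\nabla d_{jk}(Y_0)$.

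Let $v_j\in W$ be velocities orthogonal to all these gradients. Subtracting constants, assume $x_1=v_1=0$. Then $\langle v_j,x_k\rangle+\langle x_j,v_k\rangle=0$ for all $j,k$. Since the $x_j$ span $W$, the assignment $x_j\mapsto v_j$ extends to a skew-symmetric linear map of $W$. So $v$ is an infinitesimal rigid motion, and it is orthogonal to the balanced system $F(Y_0)$. This proves the claim.

The same constant coefficients approximate each $F_j$ within $\eta/D$ on an invariant neighborhood of $Y_0$. Configurations with all pairwise distances in $[r,4R]$ have bounded size and form a compact set modulo SE(3). Use a finite invariant partition of unity on this set, and then average over relabellings. This produces a smooth field $F'$ of the form (1) with $\psi=0$, which is within $\eta/D$ of $F$ on all these configurations. They include every fragment of every $X\in\mathcal X_r$.

Apply the construction to $F'$. By (7), the result is a radial site model. Each particle lies in at most $D$ fragments, so this model differs from the one built from $F$ by at most $\eta$.

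**Part (c).** At a planar configuration, all the vectors $x_j-x_k$ are parallel to the plane. The output of the model therefore has no normal component. ∎

**Remark A.7.** The term $\eta$ in part (b) cannot be removed, even for reflection-equivariant fields of finite range. Consider the balanced, reflection-equivariant five-body force
$$V_{1234}\nabla V_{1235}-V_{1235}\nabla V_{1234}$$
near a planar configuration with ten distinct distances and with $x_1,x_2,x_3$ not collinear. Multiplying by a small bump function of the distances and summing over ordered quintuples turns it into a force field of finite range.

Lift the five points to heights $h\in\mathbb R^5$. The two volumes are independent linear forms in $h$. So the derivative of the normal forces at $h=0$ is a nonzero antisymmetric matrix. For continuous symmetric tensions, the normal forces are $\sum_k\varphi_{jk}(h_k-h_j)$, and their derivative at $h=0$ is symmetric. Hence no radial site model equals this field.

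### A.6 Proof of Corollary 5.4

Theorems 5.1 and 5.3(a), with $\delta=1$ and $R\to\infty$, show that (i) implies (ii).

Conversely, a limit of balanced fields is balanced. If $G$ is a site model with cutoff $\rho$, then $\varepsilon_r(F,R)\le2\|F-G\|_r$ for all $R\ge2\rho$. So (ii) implies (i).

The statements about radial models and site energies follow from Theorem 5.3(b), (c) and Theorem 5.1(b). For the rates, take $R=\rho/(1+\delta)$. Use $\delta=1$ in the polynomial case. In the exponential case, fix $\delta\in(0,1]$ with $\gamma/(1+\delta)\ge\gamma'$. ∎
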